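# Complex Relaxation Weights Gain One Order for MGRIT V-Cycles on Linear Parabolic Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Multigrid reduction in time (MGRIT) computes many time steps in parallel, and weighting its relaxation has been observed to save 10%–20% of the iterations. This work determines how much scalar weights can achieve as the number $k$ of sweeps per level grows. We consider linear problems with a symmetric negative definite spatial operator, a fixed coarsening factor, and a rediscretized scheme of order $p$ that is strictly damping on the negative real axis and at infinity. Convergence is measured by the worst-case $\ell^2$-norm of the error propagator. No weights take two-level MGRIT below order $k^{-p}$. The same barrier holds for one V-cycle with bounded real weights, or with real relaxation polynomials that are uniformly bounded on the unit disc. We then construct complex, level-dependent weights for which the V-cycle, coarsened to a grid of fixed size, has norm $O(k^{-p-1})$, uniformly in the number of levels and in the spatial operator. No scalar weights give a better order for one cycle. In particular, a V-cycle can beat the best two-level method with the same number of sweeps by an unbounded factor.

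**Keywords:** parallel-in-time, multigrid-reduction-in-time, polynomial relaxation, complex weights, order barrier

## 1 Introduction

Time stepping is sequential, which limits the number of processors that a simulation can use. Multigrid reduction in time (MGRIT) [1] addresses this by relaxing on all time intervals at once and correcting on a hierarchy of coarser time grids. Its two-level convergence for linear problems is well understood [2, 3], also with several unweighted sweeps [4]. Multilevel upper bounds were derived by Hessenthaler et al. [5], and a grid-independent three-level bound was recently proved by Zhang and Xu [6].

Sugiyama, Schroder, Southworth and Friedhoff [7] introduced weights into the C-relaxation of MGRIT. With one or two sweeps and tuned real weights, they typically saved 10%–20% of the iterations. It is natural to ask what longer sequences of weights can do. Friedhoff and Southworth [8] raised a similar question for weights on the coarse propagator. For symmetric positive definite systems, Chebyshev weights improve the V-cycle bound for $k$ sweeps from order $k^{-1}$ to order $k^{-2}$ [9].

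The experiments in [7] also leave a puzzle. Weights helped the V-cycle more than the two-level method, which the authors attribute to an unidentified interaction between levels. In one heat equation test, the weighted V-cycle was even slightly faster than the weighted two-level method (0.067 against 0.074). Whether two-level convergence always limits multilevel convergence is left undecided in [5, Section 2.3].

In this work, we show that an interaction between levels is worth one order in $k$, and no more, in the worst-case norm of a cycle. Section 2 describes the setting: symmetric linear parabolic problems and a strictly damping scheme of order $p$. Section 3 proves the lower bounds in the following table, and Section 4 attains them.

| Method, with at most $k$ sweeps per level | Best worst-case norm of one cycle |
|---|---|
| Two-level, arbitrary complex weights | $\Theta(k^{-p})$ |
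| V-cycle, real relaxation polynomials uniformly bounded on the unit disc | $\Theta(k^{-p})$ |
| V-cycle, arbitrary complex weights | $\Theta(k^{-p-1})$ |

The last row is the main result. The weights make the leading rediscretization errors of all coarse levels cancel. This resembles Richardson extrapolation, which was combined with MGRIT in [10] to raise the accuracy of the computed solution. Here the solution, the time steppers and the transfer operators are unchanged. The role of complex numbers is analogous to their role in splitting methods for parabolic equations, where they also remove an order barrier [11, 12]. The results are asymptotic in $k$, and we report no experiments.

## 2 MGRIT and weighted relaxation of degree $k$

### 2.1 Model problem and time grids

Consider $\mathbf u'=G\mathbf u+\mathbf g$, with $G$ symmetric negative definite. Fix a coarsening factor $m\ge2$. Level $\ell=0,\dots,L$ has $N_\ell=m^{L-\ell}N_L$ steps of size $m^\ell\delta_t$, and its time stepper is $r(-m^\ell\delta_tG)$. We assume throughout that $r$ is a real rational function with

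$$|r(s)|<1\quad(0<s\le\infty),\qquad r(s)=e^{-s}+c_0s^{p+1}+O(s^{p+2}),$$

where $c_0\neq0$ and $p\ge1$. This covers backward Euler and the three SDIRK schemes used in [7].

An orthogonal change of basis decouples the spatial modes. It therefore suffices to consider one eigenvalue $s>0$ of $-\delta_tG$. Put

$$s_\ell=m^\ell s,\qquad \sigma_\ell=\min(s_\ell,1),\qquad \lambda_\ell=r(s_\ell),\qquad a_\ell=\lambda_\ell^m,\qquad \kappa_\ell=c_0(m^{p+1}-m)s_\ell^{p+1}.$$

The assumption on $r$ gives

$$|\lambda_\ell|\le e^{-c_1\sigma_\ell},\qquad |\lambda_\ell-e^{-s_\ell}|\le C\sigma_\ell^{p+1},\qquad \lambda_{\ell+1}-a_\ell=\kappa_\ell+O(s_\ell^{p+2}), \tag{1}$$

for some $c_1\in(0,1]$.

The error vanishes at the initial time. Errors on level $\ell$ are thus vectors indexed by $1,\dots,N_\ell$, extended by zero to indices $\le0$. Define the shift, injection and ideal interpolation by

$$(Se)_i=e_{i-1},\qquad (Je)_i=e_{mi},\qquad (P_\ell y)_{mi+j}=\lambda_\ell^{\,j}y_i\quad(0\le j<m).$$

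The system matrix on level $\ell$ is $A_\ell=I-\lambda_\ell S$. We have $SJ=JS^m$ and, in the $\ell^2$-norm, $\|P_\ell\|\le\sqrt m$.

If $f$ is analytic on the closed unit disc, then the Toeplitz matrix $f(S)$ has norm at most $\max_{|z|=1}|f(z)|$, and its norm tends to this value as the grid grows. We write $\|f\|_1$ for the sum of the moduli of the Taylor coefficients of $f$, and set

$$v(x)=\frac{1+x+\dots+x^{m-1}}{m}.$$

### 2.2 Multilevel error propagator

Relaxation consists of an F-sweep followed by $k$ pairs of a weighted C-sweep and an F-sweep. By [7], a pair with weight $\omega$ multiplies the C-point error by $(1-\omega)I+\omega a_\ell S$. Relaxation on level $\ell$ therefore applies $q_\ell(a_\ell S)$, where

$$q_\ell(x)=\prod_{j=1}^k(1-\omega_{\ell,j}+\omega_{\ell,j}x).$$

Every polynomial of degree at most $k$ with $q(1)=1$ arises from complex weights. A root $x_0$ gives the weight $1/(1-x_0)$, and unused weights are zero. We call a sequence $\mathbf q=(q_0,q_1,\dots)$ of such polynomials a *schedule of degree $k$*.

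Let $E_\ell$ be the C-point error propagator of the V-cycle started on level $\ell$, with an exact solve on level $L$. It acts on grid $\ell+1$, and the propagator on all points is $P_\ell E_\ell J$. Define

$$D_\ell=(\lambda_{\ell+1}-a_\ell)SA_{\ell+1}^{-1},\qquad W_\ell=(I+D_\ell)\,q_\ell(a_\ell S).$$

By (1), $\|D_\ell\|\le C\sigma_\ell^p$.

If $f$ is the C-point error after relaxation, the coarse problem has the solution $y=A_{\ell+1}^{-1}(I-a_\ell S)f=(I+D_\ell)f$. The coarse cycle starts from zero and returns $y-P_{\ell+1}E_{\ell+1}Jy$. Hence

$$E_\ell=-D_\ell\, q_\ell(a_\ell S)+P_{\ell+1}E_{\ell+1}JW_\ell, \tag{2}$$

where the last term is absent for $\ell=L-1$. With $T_0=I$ and $T_{\ell+1}=JW_\ell T_\ell$, this becomes

$$E_0=-\sum_{\ell<L}P_1\cdots P_\ell\,D_\ell\,q_\ell(a_\ell S)\,T_\ell . \tag{3}$$

Fix the number $n_c\ge1$ of steps on the coarsest grid. The worst-case norm of the V-cycle is

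$$\rho_V(\mathbf q)=\sup\{\|E_0\|:\ s>0,\ L\ge1,\ N_L=n_c\}.$$

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $r$, $m$ and $n_c$.

## 3 Lower bounds

### 3.1 Two-level method

Let $L=1$, and allow different weights in each of $n$ iterations. The product of the error propagators is Toeplitz, with generating function

$$\Big(\frac{(a_0-\lambda_1)z}{1-\lambda_1z}\Big)^n q(a_0z),\qquad \deg q\le nk,\quad q(1)=1.$$

Take $s$ to be a small fixed multiple of $1/k$. Then (1) gives

$$|\lambda_1-a_0|\ge ck^{-p-1},\qquad a_0^k\ge c,\qquad 0<1-a_0\lambda_1\le C/k. \tag{4}$$

On the unit circle, $|1-\lambda_1z|=|z-\lambda_1|$. The function $q(a_0z)\,z^{-n(k-1)}(z-\lambda_1)^{-n}$ is analytic for $1\le|z|\le\infty$. We evaluate it at $z=1/a_0$ and apply the maximum principle. The maximum modulus of the generating function on the circle is then at least

$$\Big(\frac{|\lambda_1-a_0|\,a_0^k}{1-a_0\lambda_1}\Big)^n. \tag{5}$$

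**Theorem 1.** *Consider $n$ two-level iterations, each with at most $k\ge1$ arbitrary complex weights. The supremum over $s$ and $N_1$ of the norm of their combined error propagator is at least $(ck^{-p})^n$.*

*Proof.* Insert (4) in (5), and let $N_1\to\infty$. ∎

Unweighted relaxation already attains this order, because it gives $\|E_0\|\le C\sigma_0^pe^{-c_1k\sigma_0}\le Ck^{-p}$.

### 3.2 V-cycles with arbitrary weights

The coarser levels enter $E_0$ only through the range of $P_1$. Vectors in this range have zero residual at the F-points of level 1, so $JSA_1P_1=0$. By (2),

$$JSA_1E_0=-(\lambda_1-a_0)\,JS^2q_0(a_0S).$$

Apply both sides to $e_i=z^{-i}$ with $|z|=1$, and let $L\to\infty$. Since $\|JSA_1\|\le2$, we obtain

$$2\sqrt m\,\rho_V(\mathbf q)\ \ge\ |\lambda_1-a_0|\max_{|z|=1}|q_0(a_0z)|. \tag{6}$$

**Theorem 2.** *Every schedule of degree $k\ge1$ satisfies $\rho_V(\mathbf q)\ge ck^{-p-1}$.*

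*Proof.* Choose $s$ as in (4). The function $z^{-k}q_0(a_0z)$ is analytic for $1\le|z|\le\infty$ and equals $a_0^k$ at $z=1/a_0$. The maximum in (6) is therefore at least $a_0^k\geq c$. ∎

### 3.3 V-cycles with real relaxation

We now remove the influence of the levels beyond an arbitrary level $n\ge1$. Let $L>n$, and let $\mathbf 1$ be the constant error. By (3),

$$E_0\mathbf 1=y+P_1\cdots P_ny',$$

where $y$ collects the terms with $\ell<n$. The entries of $y$ do not change when $L$ increases. Put $h=m^{n-1}$, and let $\langle x\rangle_i$ be the mean of $x_{hi},\dots,x_{hi+h-1}$.

Each Toeplitz factor in (3) maps convergent sequences to convergent sequences, and multiplies the limit by its generating function at $z=1$. Each $P_j$ multiplies block means by $v(\lambda_j)$. Thus $\langle y\rangle_i\to-Y_n(s)$ as $i\to\infty$, where

$$Y_n(s)=\sum_{\ell<n}d_\ell\prod_{j<\ell}\big[(1+d_j)v(\lambda_{j+1})\big]\prod_{j\le\ell}q_j(a_j),\qquad d_\ell=\frac{\lambda_{\ell+1}-a_\ell}{1-\lambda_{\ell+1}}. \tag{7}$$

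The expression $\langle x\rangle_{mi+1}-\lambda_n\langle x\rangle_{mi}$ vanishes on the range of $P_1\cdots P_n$. By the Cauchy–Schwarz inequality, it also satisfies

$$\sum_{1\le i<N_{n+1}}\big|\langle x\rangle_{mi+1}-\lambda_n\langle x\rangle_{mi}\big|^2\le\frac2h\|x\|^2 .$$

Take $x=E_0\mathbf 1$, divide by $N_{n+1}=N_1/(mh)$, and let $L\to\infty$. This yields

$$(1-\lambda_n)\,|Y_n(s)|\le\sqrt{2m}\,\rho_V(\mathbf q). \tag{8}$$

For small $s_\ell$, the terms of (7) can cancel only through the factors $q_j(a_j)$. A real factor must pass through zero to change sign, and at that zero it removes every term from its own level onward. This is the source of the following barrier.

**Theorem 3.** *Let $\Omega\ge1$. Suppose that every $q_\ell$ has real coefficients and satisfies*

$$q_\ell(x)\ge1-\Omega(1-x)\qquad\text{for }1-1/\Omega\le x\le1. \tag{9}$$

*Then $\rho_V(\mathbf q)\ge c\,\Omega^{-p}$. In particular, for $M\ge1$, a schedule of degree $k\geq1$ has $\rho_V(\mathbf q)\ge c(Mk)^{-p}$ in either of these cases:*

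*(a) all weights are real and at most $M$;*

*(b) all $q_\ell$ have real coefficients and modulus at most $M$ on the unit disc.*

*Proof.* Choose $\bar s\in(0,1]$, depending only on $r$ and $m$, so small that $s_j\le\bar s$ implies

$$d_j/c_0\ge c\,s_j^p,\qquad (1+d_j)v(\lambda_{j+1})\ge1-\frac{s_j}{2\bar s},\qquad 0<1-a_j\le2ms_j .$$

This is possible by (1). Put $s^*=\bar s/(4m\Omega)$.

Each function $s\mapsto q_j(r(m^js)^m)$ is real, continuous and equal to 1 at $s=0$. If none of them vanishes on $(0,s^*]$, take $s=s^*$. Otherwise, take the smallest $j$ for which a zero exists there, and let $s$ be such a zero. The factors with smaller index are then positive. In both cases,

$$\prod_{j\le\ell}q_j(a_j)\ge0\qquad\text{for every }\ell .$$

Let $n$ be the first level with $s_n>\bar s$. Then $1-\lambda_n\ge c$, and every nonzero term of (7) has the sign of $c_0$.

Since $s\le s^*$, some level $\ell<n$ has $s^*/m<s_\ell\le s^*$. For $j\le\ell$, condition (9) gives $q_j(a_j)\ge1-s_j/(2s^*)$. Both products in term $\ell$ of (7) are therefore at least $\prod_{i\ge0}(1-m^{-i}/2)>0$. Hence $|Y_n(s)|\ge c(s^*)^p$, and (8) proves the first claim.

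Condition (9) holds with $\Omega=Mk$ in both special cases. In case (a), $q_\ell(x)\ge(1-M(1-x))^k\ge1-Mk(1-x)$ on the stated interval. In case (b), Bernstein's inequality gives $|q_\ell'|\le Mk$ on the unit disc. ∎

## 4 Attaining the bound with complex weights

### 4.1 Choice of weights

We first choose the relaxation in a continuous time variable. Identify a finite complex measure $f$ on $[0,\infty)$ with its Laplace transform $f(w)=\int e^{-wt}\,df(t)$, so that products correspond to convolutions. Put $b=m^p$. The following lemma is proved in Appendix A.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $M,\Lambda\ge1$, an integer $H\ge1$, and measures $Q_\ell,\Xi_\ell$ $(\ell\ge0)$ of total variation at most $M$, with the following properties.*

*(i) $Q_0=1$, $\Xi_0=0$, and $\Xi_\ell(w)=Q_\ell(w)\,[1+b\,\Xi_{\ell+1}(mw)]$ for all $\ell$.*

*(ii) $Q_\ell$ is supported in $[0,H]$ and has total mass $Q_\ell(0)=1$.*

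*(iii) For $\ell\ge2$, we have $\int e^{-\Lambda t}\,d|Q_\ell|\le\varepsilon$, and $|Q_\ell(\mathrm iy)|\le\varepsilon$ for real $y$ with $|y|\ge\Lambda$.*

As motivation, the leading error contributed by level $\ell$ is proportional to $b^\ell Q_0(w)Q_1(mw)\cdots Q_\ell(m^\ell w)$. Property (i) makes the sum of these terms telescope to $\Xi_0=0$.

Let $C_1$ be a uniform bound for $1+\|D_\ell\|$, and apply Lemma 1 with $\varepsilon=m^{-p-3}/C_1$. Choose an integer $\nu\ge1$ with $m^{\nu-1}\ge M$. For an integer $K\ge\Lambda/c_1$, define

$$\phi_\ell(x)=\int x^{\lceil Kt\rceil}\,dQ_\ell(t),\qquad \xi_\ell(x)=\int x^{\lceil Kt\rceil}\,d\Xi_\ell(t),\qquad q_\ell=v^\nu\phi_\ell . \tag{10}$$

Each of these has $\|\cdot\|_1\le M$. Moreover, $q_\ell$ is a polynomial of degree at most $KH+\nu(m-1)$ with $q_\ell(1)=1$. In Section 4.4 we will add $K$ unweighted sweeps on level 0. No constant below depends on $K$.

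Rounding preserves (i) up to a bounded multiple of $1-x$:

$$q_\ell(x)+b\,\xi_{\ell+1}(x^m)\,v(x)^{\nu-1}\phi_\ell(x)-\xi_\ell(x)=(1-x)\psi_\ell(x),\qquad \|\psi_\ell\|_1\le C. \tag{11}$$

Indeed, replacing $v$ by 1 changes the left side by such a multiple. By (i), what remains is

$$b\iint\Big(x^{\lceil Kt\rceil+m\lceil Kt'\rceil}-x^{\lceil K(t+mt')\rceil}\Big)\,dQ_\ell(t)\,d\Xi_{\ell+1}(t'),$$

and the two exponents differ by at most $m$.

Let $Z_\ell=e^{-s_{\ell+1}}S$ on grid $\ell+1$, so that $Z_{\ell+1}J=JZ_\ell^m$. By (1), for every $j\ge1$,

$$|a_\ell^j-e^{-js_{\ell+1}}|\le Cj\,e^{-c_1(j-1)\sigma_\ell}\sigma_\ell^{p+1}\le C\sigma_\ell^p .$$

Since $\|q_\ell\|_1\le M$, it follows that

$$\|q_\ell(a_\ell S)-q_\ell(Z_\ell)\|+\|W_\ell-q_\ell(Z_\ell)\|\le C\sigma_\ell^p. \tag{12}$$

### 4.2 Cancellation between levels

We compare $E_\ell$ with the Toeplitz matrix

$$X_\ell=-\kappa_\ell(I-Z_\ell)^{-1}\xi_\ell(Z_\ell).$$

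Its defect in the recursion (2) is

$$\Delta_\ell=-D_\ell\,q_\ell(a_\ell S)+P_{\ell+1}X_{\ell+1}JW_\ell-X_\ell,$$

with the middle term absent for $\ell=L-1$. Subtracting from (2) gives

$$E_\ell-X_\ell=\Delta_\ell+P_{\ell+1}(E_{\ell+1}-X_{\ell+1})JW_\ell.$$

Since $X_0=0$, we obtain

$$E_0=\sum_{\ell<L}P_1\cdots P_\ell\,\Delta_\ell\,T_\ell . \tag{13}$$

This has the same form as (3), but its terms are one order smaller.

**Lemma 2.** *For the schedule (10), $\|\Delta_\ell\|\le Cs_\ell^{p+1}$.*

*Proof.* If $s_\ell\ge1$, all inverses that occur are bounded, and each term of $\Delta_\ell$ is $O(s_\ell^{p+1})$. The same holds for $\ell=L-1$, where the inverses have norm at most $n_c$.

Now let $s_\ell<1$ and $\ell<L-1$. Abbreviate $A=A_{\ell+1}$, $P=P_{\ell+1}$ and $Z=Z_\ell$. Both $A^{-1}$ and $(I-Z)^{-1}$ are $O(1/s_\ell)$. The following three operators are $O(1)$:

- $A^{-1}-(I-Z)^{-1}$, by the resolvent identity, (1) and $p\ge1$;
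- $(I-S)A^{-1}$, which equals $I-(1-\lambda_{\ell+1})SA^{-1}$;
- $(I-PJ)A^{-1}$, which maps $f$ to the vector whose entry $mi+j$, for $0\le j<m$, is $\sum_{0\le l<j}\lambda_{\ell+1}^lf_{mi+j-l}$.

Consequently,

$$D_\ell=\kappa_\ell(I-Z)^{-1}+O(s_\ell^{p+1}),\qquad PJ(I-Z)^{-1}=(I-Z)^{-1}+O(1). \tag{14}$$

Both $D_\ell$ and $X_{\ell+1}$ are $O(s_\ell^p)$. By (12), replacing $q_\ell(a_\ell S)$ and $W_\ell$ by $q_\ell(Z)$ changes $\Delta_\ell$ by $O(s_\ell^{2p})$, which is $O(s_\ell^{p+1})$.

Next, $(I-Z^m)^{-1}v(Z)=m^{-1}(I-Z)^{-1}$ and $\kappa_{\ell+1}=mb\,\kappa_\ell$. Therefore

$$PX_{\ell+1}J\,q_\ell(Z)=-b\,\kappa_\ell\,PJ(I-Z)^{-1}\xi_{\ell+1}(Z^m)\,v(Z)^{\nu-1}\phi_\ell(Z).$$

Using (14) and then (11), we find

$$\Delta_\ell=-\kappa_\ell(I-Z)^{-1}(I-Z)\psi_\ell(Z)+O(s_\ell^{p+1})=O(s_\ell^{p+1}).\qquad∎$$

### 4.3 Stability across levels

Relaxation may amplify the error on each level, so we must show that this does not accumulate. Put $\gamma_\ell=m^{\ell/2}\|T_\ell\|$, where the factor $m^{\ell/2}$ accounts for $\|P_1\cdots P_\ell\|$. Let $\ell_*$ be the smallest integer $\ell\ge2$ with $s_\ell\ge\Lambda/(c_1K)$. The use of the factor $v^\nu$ below is borrowed from the theory of refinable functions [13, Chapter 7].

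**Lemma 3.** *For the schedule (10), $\gamma_\ell\le C\,m^{-(p+2)\max(\ell-\ell_*,\,0)}$.*

*Proof.* For $j\le\ell$ and $n=\ell-j$, consider the unperturbed product

$$\bar T_{j,\ell}=Jq_{\ell-1}(Z_{\ell-1})\cdots Jq_j(Z_j)=J^nV(Z_j)\,\Gamma(Z_j),$$

where

$$V(x)=\prod_{i<n}v(x^{m^i})=m^{-n}\sum_{l<m^n}x^l,\qquad \Gamma(x)=V(x)^{\nu-1}\prod_{i<n}\phi_{j+i}(x^{m^i}).$$

The rows of $J^nV(Z_j)$ have disjoint supports, so $\|J^nV(Z_j)\|\le m^{-n/2}$.

We claim that $|\Gamma|\le C$ on the unit circle. By (10), for real $\theta$,

$$|\phi_\ell(e^{-\mathrm i\theta})-1|\le MHK|\theta|,\qquad |\phi_\ell(e^{-\mathrm i\theta})-Q_\ell(\mathrm iK\theta)|\le M|\theta|.$$

Let $x=e^{-\mathrm i\theta}$ with $|\theta|\le\pi$. Divide the factors $\phi_{j+i}(x^{m^i})$ into three groups.

1. Those with $m^i|\theta|\le\Lambda/K$ have a product of modulus at most $e^{2MH\Lambda}$.
2. Those with $\Lambda/K<m^i|\theta|\le1/(2M)$ have modulus at most $\varepsilon+\frac12\le1$, by (iii). The only exceptions are the at most two factors with $j+i<2$, which are bounded by $M$.
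3. Suppose that $n'\ge1$ factors remain. Their product has modulus at most $M^{n'}\le m^{n'(\nu-1)}$. All of them have $m^i|\theta|>1/(2M)$, so $m^n|\theta|>m^{n'}/(2M)$. Hence $|V(x)|\le\pi/(m^n|\theta|)\le2\pi Mm^{-n'}$, and $V^{\nu-1}$ compensates for this group.

If the third group is empty, use $|V|\le1$. This proves the claim, and so $\|\bar T_{j,\ell}\|\le Cm^{-(\ell-j)/2}$.

The identity

$$T_\ell=\bar T_{0,\ell}+\sum_{j<\ell}\bar T_{j+1,\ell}\,J\,\big(W_j-q_j(Z_j)\big)\,T_j$$

and (12) now give $\gamma_\ell\le C+C\sum_{j<\ell}\sigma_j^p\gamma_j$. Since $\sum_{j<\ell_*}\sigma_j^p\le4$, the discrete Gronwall inequality yields $\gamma_\ell\le C$ for $\ell\le\ell_*$.

For $j\ge\ell_*$ we have $|a_j|\le e^{-\Lambda/K}$. By (iii),

$$\|W_j\|\le C_1\int|a_j|^{\lceil Kt\rceil}\,d|Q_j|\le C_1\varepsilon=m^{-p-3}.$$

Thus $\gamma_{j+1}\le m^{-p-2}\gamma_j$. ∎

### 4.4 Convergence estimate

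For $s\le1$, equation (13) and Lemmas 2 and 3 give

$$\|E_0\|\le C\sum_{\ell<L} s_\ell^{p+1}\gamma_\ell\le Cs_{\ell_*}^{p+1}\le C(s+1/K)^{p+1}.$$

For $s\ge1$ we have $\ell_*=2$, and (3) gives $\|E_0\|\le C\sum_\ell\gamma_\ell\le C$.

Finally, add $K$ unweighted sweeps on level 0, so that $q_0=x^Kv^\nu$. This multiplies $E_0$ on the right by $(a_0S)^K$. For all $s>0$ and all $L$, the resulting cycle satisfies

$$\|E_0\|\le C(\sigma_0+1/K)^{p+1}e^{-c_1K\sigma_0}\le CK^{-p-1}. \tag{15}$$

**Theorem 4.** *Let $r$ satisfy the assumption of Section 2.1, and fix $m\ge2$ and $n_c\ge1$. For all sufficiently large $k$,*

$$c\,k^{-p-1}\ \le\ \inf_{\mathbf q}\rho_V(\mathbf q)\ \le\ C\,k^{-p-1},$$

*where the infimum is over all complex schedules of degree $k$. The upper bound holds for a schedule whose polynomials are bounded on the unit disc, uniformly in $k$ and $\ell$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, take $K=\lfloor(k-\nu(m-1))/H\rfloor$ in (15), and recall that $\|q_\ell\|_1\le M$. ∎

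**Remark 1.** The order in Theorem 3(b) is attained by the real schedule $q_\ell=x^Kv$. To see this, take $\nu=1$, $\phi_0=1$, $\phi_\ell=x^K$ for $\ell\ge1$, and $\Lambda=\log(1/\varepsilon)$. Lemma 3 still holds, because $|\Gamma|=1$ on the circle and $\|W_j\|\le C_1\varepsilon$ for $j\ge\ell_*$. Then (3) gives $\|E_0\|\le C(\sigma_0+1/K)^p$, and the $K$ sweeps added on level 0 reduce this to $CK^{-p}$.

**Remark 2.** The upper bound extends to nonsymmetric problems. Suppose that the scheme is also A-stable, and that the numerical range of $-G$ lies in $\{s\ne0:|\arg s|\le\alpha\}$ with $\alpha<\pi/2$. In this sector, (1) and the estimates of Section 4 hold with $|s_\ell|$ in place of $s_\ell$ in all bounds and in the definitions of $\sigma_\ell$ and $\ell_*$. The weights and constants then depend on $\alpha$. The propagator $E_0$ is a matrix-valued rational function of $s$. By the Crouzeix–Palencia theorem [14], its norm at $-\delta_tG$ is at most $1+\sqrt2$ times its maximum norm over the numerical range of $-\delta_tG$. It is therefore $O(k^{-p-1})$.

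## 5 Conclusions

For symmetric linear parabolic problems and strictly damping schemes of order $p$, the best worst-case norm of an MGRIT V-cycle with $k$ scalar-weighted sweeps per level has order $k^{-p-1}$. The weights that attain this order are complex and level-dependent, but do not depend on $G$, $\delta_t$ or the number of levels. Two-level methods cannot pass order $k^{-p}$, and neither can one V-cycle with bounded real weights.

Two-level convergence is therefore not a limit on multilevel convergence, even up to a constant factor. By Theorems 1 and 4, as the tolerance tends to zero and then $k\to\infty$, the V-cycle needs at most a fraction $p/(p+1)+o(1)$ of the worst-case iterations of the best weighted two-level method. For backward Euler this fraction is one half.

The constants have not been optimized, and the cost of a cycle grows linearly with $k$, so we do not claim a reduction in run time. Two questions remain open. Theorems 2 and 3 concern one cycle, and do not exclude a faster average rate over many V-cycles. Theorem 3 also leaves room for real polynomials whose size grows with $k$ to pass the order $k^{-p}$.

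## Appendix A: Proof of Lemma 1

Set $Q_0=1$, $\Xi_0=0$ and $\Xi_1=-1/b$, so that (i) holds for $\ell=0$. For $\ell\ge1$, we first solve (i) with rational functions. We then truncate their supports, passing each truncation error on to the next level.

**A rational solution.** Let $\tau_1=1/b$ and $\tau_{\ell+1}=(1+\tau_\ell)/b$. Since $b\ge2$, all $\tau_\ell$ lie in $[1/b,1]$. Choose $\zeta$ on the unit circle such that $\beta=1-\zeta$ satisfies $0<|\beta|\le\varepsilon/3$. Then $\operatorname{Re}\beta>0$ and $\zeta\bar\beta=-\beta$. Define $\Xi_1^*=-1/b$ and

$$U_\ell^*(w)=\zeta\,\frac{w+\tau_\ell\bar\beta}{w+\beta},\qquad Q_\ell^*=\frac{\Xi_\ell^*}{U_\ell^*},$$

$$\Xi_{\ell+1}^*(w)=\frac{U_\ell^*(w/m)-1}{b}=-\frac{\beta}{b}\,\frac{w+m(1+\tau_\ell)}{w+m\beta}.$$

Then $U_\ell^*(0)=\Xi_\ell^*(0)=-\tau_\ell$. All zeros and poles of these functions lie in one compact subset of the open left half-plane.

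This is where complex numbers are needed. The function $U_\ell^*$ passes from a negative value at $w=0$ to a value near 1 at infinity without vanishing in the right half-plane.

**Weighted norms.** For $\eta>0$, the measures with $\|f\|_{(\eta)}=\int e^{\eta t}\,d|f|<\infty$ form a Banach algebra, and

$$\|f(\cdot/m)\|_{(m\eta)}=\|f\|_{(\eta)}. \tag{A1}$$

A factor $(w+z)/(w+z')$ is the transform of a unit atom at 0 plus the density $(z-z')e^{-z't}$. We can therefore fix $\eta>0$ and $B\ge1$ such that $U_\ell^*$, $\Xi_\ell^*$, $Q_\ell^*$ and their reciprocals all have $\|\cdot\|_{(m\eta)}\le B$.

Put $\delta=\varepsilon/(6B^2)$, and choose an integer $H\ge1$ with $2e^{-\eta H}\le\delta/(4B^3)$. Let $\Pi f$ be the image of the measure $f$ under $t\mapsto\min(t,H)$. It has the same total mass as $f$, and

$$\|f-\Pi f\|_{(\eta)}\le2\int_{t>H}e^{\eta t}\,d|f|\le\frac{\delta}{4B^3}\|f\|_{(m\eta)}. \tag{A2}$$

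**Truncation.** Suppose that

$$\|\Xi_\ell-\Xi_\ell^*\|_{(m\eta)}\le\delta,\qquad \Xi_\ell(0)=-\tau_\ell, \tag{A3}$$

as holds for $\ell=1$. Put $\tilde Q=\Xi_\ell/U_\ell^*$ and $Q_\ell=\Pi\tilde Q$. Then $Q_\ell$ satisfies (ii).

We have $\|\tilde Q-Q_\ell^*\|_{(m\eta)}\le B\delta$, and hence $\|\tilde Q\|_{(m\eta)}\le2B$. By (A2),

$$\|Q_\ell-\tilde Q\|_{(\eta)}\le\frac{\delta}{2B^2},\qquad \|Q_\ell-Q_\ell^*\|_{(\eta)}\le2B\delta=\frac{\varepsilon}{3B}. \tag{A4}$$

A Neumann series shows that $Q_\ell$ is invertible, with $\|1/Q_\ell\|_{(\eta)}\le2B$. Define

$$U_\ell=\Xi_\ell/Q_\ell,\qquad \Xi_{\ell+1}(w)=\frac{U_\ell(w/m)-1}{b}.$$

Then (i) holds exactly, and $\Xi_{\ell+1}(0)=-\tau_{\ell+1}$. Moreover,

$$\|U_\ell-U_\ell^*\|_{(\eta)}=\big\|U_\ell^*(\tilde Q-Q_\ell)/Q_\ell\big\|_{(\eta)}\le B\cdot\frac{\delta}{2B^2}\cdot2B=\delta .$$

By (A1), this proves (A3) for $\ell+1$ and completes the induction. All $Q_\ell$ and $\Xi_\ell$ have total variation at most $M=2B$.

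**Property (iii).** For $\ell\ge2$, the measure $Q_\ell^*$ consists of an atom at 0 of mass $Q_\ell^*(\infty)=-\beta/(b\zeta)$ and a density that is bounded uniformly in $\ell$. The atom has modulus at most $\varepsilon/3$. Also, $Q_\ell^*(\mathrm iy)\to Q_\ell^*(\infty)$ uniformly in $\ell$ as $|y|\to\infty$. For large $\Lambda$, both bounds in (iii) therefore hold for $Q_\ell^*$ with $2\varepsilon/3$ in place of $\varepsilon$. By (A4), they hold for $Q_\ell$ with $\varepsilon$. ∎
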